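# Metastability of Streaming Least Squares Averaging for Stochastic Ensemble Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mandal, Khajenejad and Martínez steer a linear system by averaging the controls of sparse random samples of it. We ask how fast their streaming least squares rule recovers the system matrix. We first show that it converges geometrically in mean square for every matrix. We then find the exact rates for $n\times n$ matrices with $q$ nonzero entries per column, all of one modulus, as $n,q\to\infty$. The rule is metastable. With high probability, the error falls by a factor $\mathrm e$ every $(4+o(1))nq$ samples until about $\mathrm e^{\alpha_*n}$ samples have been used. A single entry then takes over the error, and at every later exponential time scale the same reduction costs $(1+o(1))nq^2/c_*$ samples. The constants $\alpha_*\approx0.97$ and $c_*\approx1.13$ are explicit. The mean-square error decays at a rate of the slower order already after polynomially many samples.

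**Keywords:** Stochastic ensemble system, streaming least squares, metastability, randomized Kaczmarz method.

## 1 Introduction

A control for a linear system can be assembled from controls for random approximations of it. In [1], each approximation keeps one entry in every column of the system matrix, and the resulting controls are combined with convex weights. One way of choosing the weights, *streaming least squares error* (SLSE) minimization, stores a single estimate and mixes it optimally with each new sample. That paper bounds the error of uniform weights and compares SLSE with them, but does not determine the rate of SLSE itself. We show that on regular networks of growing degree it has two rates, and we locate the time at which one replaces the other.

**Literature Review.** SLSE is the nearest-point iteration of von Neumann and Gilbert [2], with a random vertex in place of the best one. The greedy iteration converges geometrically for interior targets [3]. Near the target, an SLSE step is to first order a projection onto a random half-space. This is the randomized Kaczmarz method [4] for inequalities, for which Leventhal and Lewis [5] gave a mean-square rate in terms of the Hoffman constant. See [6] for greedier variants and [7] for concentration bounds.

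For linear *equations*, almost sure rates are studied in [8], and the difference between typical and mean-square exponents in [9]. Differential equation limits for streaming algorithms, on time scales proportional to the dimension, are well developed [10], and Theorem 3.1(i) below is a result of that type. Our exponential test functions follow the quasi-potential idea of Freidlin and Wentzell [11]. Here the dimension grows with the large deviation parameter, so a Gaussian approximation has to be maintained for exponentially many steps. We know of no earlier result establishing a metastable change of rate for an iteration of this family.

**Contributions.** We i) prove a geometric mean-square bound for every matrix, by an argument in the style of [5]. For signed regular networks of degree $q\to\infty$, we then

- ii) find the limiting error curve and the typical rate, which exceeds the rate in i) by a factor of order $q$;
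- iii) determine the exponential lifetime of that rate, and the rate that follows it;
- iv) show that the rate in i) has the correct order, so that no mean-square bound can give ii).

Items ii)–iv) are the main results.

**Notations.** For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\|\cdot\|_\infty$ is the largest modulus of an entry. The variable $g$ is standard normal, with density $\varphi$ and distribution function $\Phi$. We write $y_\pm=\max(\pm y,0)$. A prime on a state variable denotes its value after one step, and $\Delta$ denotes the increment. One-step expectations are conditional on the past. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 2 Problem Formulation

Consider the system $\mathbf x(k+1)=\mathbf A\mathbf x(k)+\mathbf B\mathbf u(k)$ with $0\ne\mathbf A\in\mathbb R^{n\times n}$. Let $\gamma_j$ be the $\ell_1$ norm of column $j$ of $\mathbf A$.

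**Definition 2.1** *(Column sampling [1]).* A sample of $\mathbf A$ has independent columns. Its column $j$ has the single nonzero entry $\gamma_j\,\mathrm{sign}(\mathbf A_{ij})$, in a row $i$ chosen with probability $|\mathbf A_{ij}|/\gamma_j$. Zero columns stay zero. We let $\mathbf A^{(1)},\mathbf A^{(2)},\dots$ be independent samples. •

**Definition 2.2** *(SLSE estimate).* Set $\mathbf F_1=\mathbf A^{(1)}$ and
$$\mathbf F_{t+1}=(1-s_t)\mathbf F_t+s_t\mathbf A^{(t+1)},$$
where $s_t\in[0,1]$ minimizes $\|\mathbf F_{t+1}-\mathbf A\|$. The error is $e_t=\mathbf F_t-\mathbf A$. •

This is the matrix update of the streaming algorithm in [1], read as a combination of the current estimate with the new sample, in the Frobenius norm. As in [1], the line search has access to $\mathbf A$. We do not sample the initial and final states.

**Remark 2.1** *(Relation to the computed control).* Suppose that each sample has a control with $\mathbf x_f=\mathbf A^{(t)}\mathbf x_0+\mathbf B\hat{\mathbf u}_t$, as is the case when $\mathbf B$ has full row rank. Combining these controls with the SLSE weights gives a control $\mathbf v_t$ with
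$$\mathbf A\mathbf x_0+\mathbf B\mathbf v_t-\mathbf x_f=-e_t\mathbf x_0 .$$
Thus $\|e_t\|$ is the root-mean-square terminal miss over initial states with identity second moment. •

The exact rates concern the following matrices.

**Assumption 2.1** *(Signed regular network).* Each column of $\mathbf A$ has exactly $q$ nonzero entries, all of modulus $1/q$, and $q=q(n)\to\infty$.

The signs and locations of the entries are arbitrary, and $q\le n$ may grow arbitrarily slowly. Another common modulus only rescales $e_t$.

**Problem 2.1.** Determine the rate at which $\|e_t\|$ decays, both with high probability and in mean square.

## 3 Convergence Rates of Streaming Averaging

We begin with a bound that needs no assumption on the network.

**Lemma 3.1** *(Geometric convergence).* If $a_{\min}$ is the smallest modulus of a nonzero entry of $\mathbf A$, then
$$\mathbb E\|e_{t+1}\|^2\le\Big(1-\frac{a_{\min}^2}{64\sum_j\gamma_j^2}\Big)\mathbb E\|e_t\|^2 .$$

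*Proof.* Changing signs of entries is an isometry, so assume $\mathbf A\ge0$. Fix $e=e_t$, and put $Z=\mathbf A^{(t+1)}-\mathbf A$ and $f=\langle e,Z\rangle$. If $f<0$, the choice $s/(1-s)=-f/\|Z\|^2$ shows that $\|e'\|^2\le\|e\|^2-f^2/\|Z\|^2$. Also $\|Z\|^2\le2\sum_j\gamma_j^2$.

The contributions $f_j$ of the columns to $f$ are independent and centered. With $\mu_j=\sum_i\mathbf A_{ij}e_{ij}/\gamma_j$,
$$\mathbb E|f_j|=\sum_i\mathbf A_{ij}|e_{ij}-\mu_j|\ge a_{\min}\Big(\sum_ie_{ij}^2\Big)^{1/2},$$
because $e$ has zero column sums and vanishes outside the support of $\mathbf A$. Symmetrization, Khintchine's inequality with constant $2^{-1/2}$ [12], and Jensen's inequality give $\mathbb E|f|\ge a_{\min}\|e\|/(2\sqrt2)$. Hence $\mathbb Ef_-^2\ge(\mathbb E|f|/2)^2\ge a_{\min}^2\|e\|^2/32$. ∎

Next we define the constants of the main theorem.

**The initial curve.** Let $p(\theta)$ solve
$$\dot p=\mathbb E(1-g\sqrt p)_+^2,\qquad p(0)=0 .$$
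The right side has derivative $\Phi(p^{-1/2})\in[\frac12,1]$ in $p$, so $2(\mathrm e^{\theta/2}-1)\le p(\theta)\le \mathrm e^\theta-1$.

**The slow rate.** Put $m(\kappa)=\mathbb E(\kappa-g)_+$ and
$$\beta(\kappa)=\tfrac12\mathbb E(\kappa-g)_+^2-\kappa m(\kappa)=\tfrac12\big[(1-\kappa^2)\Phi(\kappa)-\kappa\varphi(\kappa)\big].$$
Since $\beta(0)=\frac14$, $\beta'(\kappa)=-\kappa\Phi(\kappa)$ and $\beta(1)<0$, the function $\beta$ has a unique positive zero $\kappa_*<1$. Set
$$c_*=m(\kappa_*)/\kappa_* .$$

**The lifetime.** Put
$$K(x,\lambda)=\int_0^\infty \mathrm e^{\lambda y}\,\Phi(-x-y)\,dy+\frac x4-m(0).$$
We have $\partial_\lambda K>0$. For $x<4m(0)$, the equation $K(x,\lambda)=0$ has a unique solution $\lambda=\Lambda(x)$, which is smooth in $x$. The function $K(x,0)=m(-x)-m(0)+x/4$ is strictly convex, vanishes at $0$ with slope $-\frac14$, and is positive at $4m(0)$. Let $x_*$ be its positive zero. Then $\Lambda<0$ on $(-\infty,0)$, $\Lambda>0$ on $(0,x_*)$, $\Lambda(0)=\Lambda(x_*)=0$, and $\Lambda'(0)>0$. Set
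$$W(x)=\int_0^x\Lambda(y)\,dy,\qquad \alpha_*=W(x_*).$$
As $x\to-\infty$, we have $K(x,-1/|x|)\sim(\frac34-\frac1{\mathrm e})|x|>0$. So eventually $\Lambda(x)<-1/|x|$, and $W(x)\to\infty$.

Numerically, $\kappa_*\approx0.84$, $c_*\approx1.13$, $x_*\approx1.47$ and $\alpha_*\approx0.97$.

**Theorem 3.1** *(The two rates and the transition).* Under Assumption 2.1, the following limits hold in probability as $n\to\infty$, for deterministic $t=t(n)$.

(i) If $t=\lfloor\theta nq\rfloor$ with $\theta>0$ fixed, then $q\|e_t\|^2\to1/p(\theta)$.

(ii) If $t/(nq)\to\infty$ and $t\le \mathrm e^{\alpha n}$ with $\alpha<\alpha_*$ fixed, then
$$-\frac{nq}{t}\log\big(\sqrt q\,\|e_t\|\big)\to\frac14,\qquad \frac{\|e_t\|_\infty}{\|e_t\|}\to0 .$$

(iii) If $t=\lfloor \mathrm e^{\alpha n}\rfloor$ with $\alpha>\alpha_*$ fixed, then
$$-\frac{nq^2}{t}\log\|e_t\|\to c_*,\qquad \frac{\|e_t\|_\infty}{\|e_t\|}\to1 .$$

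A typical run slows down very late. However, the rare runs that slow down early affect the variance at polynomial times.

**Theorem 3.2** *(Mean-square rate).* Under Assumption 2.1, fix any $\alpha>0$ and let $n^7\le t\le \mathrm e^{\alpha n}$. Then
$$\frac1{64}-o(1)\le-\frac{nq^2}{t}\log\mathbb E\|e_t\|^2\le2c_*+o(1).$$

The mechanism is as follows. The line search corrects an overestimated entry by rejecting samples that contain it. Once nearly all such samples are rejected, the entry can decrease only by dilution. If its error exceeds $x_*\|e_t\|/\sqrt q$, the other errors shrink faster than it does, and it is left behind. The constant $\alpha_*$ is the large deviation cost of reaching this level. Sections 4 and 5 contain the proofs.

**Remark 3.1** *(Comparison with uniform averaging).* Uniform weights have mean-square error $n(q-1)/(qt)$. On the scale of part (i), this corresponds to $\theta$ in place of $p(\theta)>\theta$, so SLSE is asymptotically better. It is not better for every sequence of samples, as the comparison lemma of [1] would suggest. For $n=q=2$, the errors of the four possible samples are proportional to $(1,1),(1,-1),(-1,1),(-1,-1)$. If they arrive in this order, the uniform average is exact and the SLSE estimate is not. •

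## 4 On the Dynamics of the Normalized Error

From now on Assumption 2.1 holds and, without loss of generality, $\mathbf A\ge0$. A *position* is one of the $nq$ locations in the support of $\mathbf A$. A sample is a set $X$ containing one uniform position from each column. Put
$$Z(b)=\mathbf 1\{b\in X\}-1/q,\qquad d=n(q-1),\qquad h=\|Z\|^2=d/q .$$
Note that $\|e_t\|^2\le h$. With $f=\langle e,Z\rangle$, the line search gives $s=0$ if $f\ge\|e\|^2$, and otherwise
$$e'=(1-s)\Big(e+\frac{\|e\|^2-f}{h-f}\,Z\Big),\qquad \|e'\|^2=\frac{h\|e\|^2-f^2}{h-2f+\|e\|^2}.\tag{1}$$

We use two kinds of coordinates. In *frame $o$*, where $o$ is a position, let $\iota$ be the indicator of $o$ minus $1/q$ times the indicator of the positions in its column. Write $e=a\iota+y$ with $y\perp\iota$, so that $y(o)=0$. Let $\tilde Z$ be the projection of $Z$ onto $\iota^\perp$, and let $\chi=\mathbf 1\{o\in X\}$. In the *plain frame*, set $a=\chi=0$, $y=e$ and $\tilde Z=Z$. In either frame define
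$$\sigma=\frac{\|y\|}{\sqrt q},\quad x=\frac y\sigma,\quad z=\frac a\sigma,\quad\kappa=\frac zq,\quad \xi=\langle x,Z\rangle=\sum_{b\in X}x_b .$$
Then $\sum_bx_b^2=q$. The variable $\xi$ is a sum of $n$ independent centered terms, and it has variance one.

**Lemma 4.1** *(Tails).* In every state, $\mathbb E\,\mathrm e^{\lambda\xi}\le\exp(2\lambda^2q/\log q)$. If $\|x\|_\infty\le M$, then $\mathbb E\exp(C|\xi|+C\xi^2/q)=O(1)$ as $n\to\infty$, for fixed $C$ and $M$.

*Proof.* Let $u$ be the sum of $\lambda^2x_b^2$ over one column. If $\sqrt u\le\frac12\log q$, the inequality $\mathrm e^y\le1+y+y^2\mathrm e^{|y|}/2$ bounds that column's factor by $1+u/(2\sqrt q)$. Otherwise, bound the factor by $\mathrm e^{\sqrt u}$. Both bounds are at most $\exp(2u/\log q)$, which gives the first claim.

The same inequality gives $\mathbb E\,\mathrm e^{\lambda\xi}\le\exp(\lambda^2\mathrm e^{|\lambda|M}/2)$ when $\|x\|_\infty\le M$. The second claim follows from these two bounds by Cauchy–Schwarz. ∎

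Let $\eta=(\log q)^{-1/2}$. Call a step *tame* if $\xi^2\le\eta d$, and *wild* otherwise. By Lemma 4.1, a step is wild with probability at most $2\exp(-n\sqrt{\log q}/16)$. We therefore replace each wild step, in the frame being used, by a step that does nothing. For fixed $\alpha$, this changes the trajectory up to time $\mathrm e^{\alpha n}$ with probability $O(\mathrm e^{-Ln})$ for every $L$. Wild steps also contribute negligibly to each one-step expectation below. On a tame step $|\xi|=o(n)$, since $d\le n^2$.

### 4.1 The Initial Curve

In the plain frame, let $r=\sqrt q\|e\|\le\sqrt d$, $p=r^{-2}$, and $\tilde e=e/\|e\|^2=x/r$.

**Lemma 4.2** *(The first $O(nq)$ samples).* For fixed $\theta$, both $\max_{t\le\theta d}\|\tilde e_t\|_\infty$ and $\max_{t\le\theta d}|p_t-p(t/d)|$ tend to zero in probability.

*Proof.* Since $f=r\xi/q$, equation (1) becomes
$$p'=p+\frac{(1-\xi/r)_+^2}{d-\xi^2},\qquad \tilde e'=(1-\nu)\Big(\tilde e+\frac Gh Z\Big),\tag{2}$$
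where
$$\nu=\frac{\xi(r-\xi)_+}{d-\xi^2},\qquad G=\frac{(1-\xi/r)_+}{1-r\xi/d}.$$

*Tightness.* We have $p_1=1/d$, $\Delta p\ge0$ and $\mathbb E\Delta p\le2(1+p)/d$. So $\max_{t\le\theta d}p_t$ is tight. On the tame range, $\nu=o(1)$ and $\nu/\xi$ is an $O(1/d)$-Lipschitz function of $\xi$. Since $\xi$ is centered with variance one, both $\mathbb E\nu$ and $\mathbb E\nu^2$ are $O(1/d)$. Let $\Pi_t$ be the product of the factors $1-\nu$ up to time $t$. By Doob's inequality, $\max_{t\le\theta d}|\log\Pi_t|$ is tight.

We may therefore fix a large $N$ and stop when $p>N$, $\Pi\notin[1/N,N]$, or $\|\tilde e\|_\infty>1$.

*The entries.* Put $Y=\tilde e/\Pi$, so that $\Delta Y=GZ/(h\Pi)$ and $\|Y_1\|_\infty\le1/h$. On the tame range, $G$ is a $3$-Lipschitz function of $\xi/r=\sum_{b\in X}\tilde e(b)$, equal to $1$ at $0$. Extend it to the line with the same Lipschitz constant. Resampling the column of $b$ gives
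$$|\mathbb E\,GZ(b)|=q^{-1}\big|\mathbb E[G\mid b\in X]-\mathbb EG\big|\le6\|\tilde e\|_\infty/q .$$
Thus the drift of $Y(b)$ has modulus at most $(6\|Y\|_\infty+o(1))/d$.

The martingale part of $Y(b)$ has increments $o(1)$ and conditional variance $O(1/(qn^2))$ per step, hence $O(1/n)$ in total. Freedman's inequality [13] states that a martingale started at zero, with increments bounded by $c$ and total conditional variance at most $v$, reaches $\ell$ with probability at most $(\mathrm ev/(c\ell))^{\ell/c}$. For fixed $\ell>0$ and $c=\ell/3$, this is $O(n^{-3})$. A union bound over the positions and Gronwall's inequality give $\max_t\|Y_t\|_\infty\le \mathrm e^{6\theta}(\ell+o(1))$ w.h.p. Letting $\ell\to0$ and then $N\to\infty$ proves the first claim.

*The curve.* The sum $\xi/r$ has variance $p\le N$, summands bounded by $\|\tilde e\|_\infty=o(1)$, and bounded fourth moment. The central limit theorem and (2) give, uniformly,
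$$d\,\mathbb E\Delta p=\mathbb E(1-g\sqrt p)_+^2+o(1),\qquad \mathbb E(\Delta p)^2=O(d^{-2}).$$
Doob's and Gronwall's inequalities give the second claim. ∎

This proves Theorem 3.1(i). By a diagonal argument, there are $\theta_n\to\infty$ and $\varepsilon_n\to0$ such that w.h.p., at time $t_0=\lfloor\theta_nd\rfloor$,
$$\mathrm e^{-\theta_n}\le r\le\varepsilon_n,\qquad\|x\|_\infty\le\varepsilon_n.\tag{3}$$
The sequence $\theta_n$ may grow as slowly as we wish. We take $\theta_n\le\log n$ and $\varepsilon_n\ge2/n$.

### 4.2 Exponential Moments of One Step

Fix $M$ and a small $\delta>0$, and set $J=\lceil\delta^{-3}\rceil$.

**Definition 4.1** *(Flat state).* A state is *flat* in a given frame if $\|e\|^2/\sigma\le\varepsilon_n$, $0\le\kappa\le1$, $\|x\|_\infty\le M$, and at most $J$ positions have $|x_b|>\delta$. •

In the plain frame $\|e\|^2/\sigma=r$, which never increases. Below, constants may depend on $M$ and on the test functions, but not on $\delta$ or $n$. We take $\delta$ small and then $n$ large. All estimates are uniform over flat states. Define
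$$H_\kappa(x,\lambda)=\mathbb E\,\mathrm e^{\lambda(\kappa-x-g)_+}-1+\lambda\big(\beta(\kappa)x-m(\kappa)\big),$$
$$v_\kappa(x)=\partial_\lambda H_\kappa(x,0)=m(\kappa-x)-m(\kappa)+\beta(\kappa)x .$$
Note that $H_0(x,\lambda)=\lambda K(x,\lambda)$.

**Lemma 4.3** *(One-step estimates).* Let the state be flat.

(a) Let $U\in C^1(\mathbb R)$, and let $S$ be a set of at most $J$ positions, with $o\notin S$ in frame $o$. With $\lambda_b=U'(x_b)$,
$$q\Big(\mathbb E\,\mathrm e^{n\sum_{b\in S}\Delta U(x_b)}-1\Big)=\sum_{b\in S}\Big[H_\kappa(x_b,\lambda_b)+O(\sqrt\delta)(x_b^2+\lambda_b^2)\Big]+O(\sqrt\delta).$$

(b) In frame $o$ with $z\ge1$, for fixed real $k$,
$$q\big(\mathbb E(z'/z)^{kn}-1\big)=k\big[v_\kappa(z)/z+O(\sqrt\delta)\big]+O_k(k^2/z^2).$$
The first implied constant is independent of $k$, and the second is bounded for bounded $k$.

(c) In the plain frame, $nq\,\Delta\log\|e\|$ has mean $-\frac14+O(\sqrt\delta)$ and bounded second moment. In frame $o$ with $\kappa\ge\kappa_*/2$,
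$$nq^2\,\mathbb E\Delta\log a=-m(\kappa)/\kappa+O(\sqrt\delta).$$

Moreover, $\Delta x_b$ and $\Delta\log\sigma$ are $o(1)$, and so is $\Delta\log z$ when $z\ge1$.

*Proof. The update.* We have $f=\sigma(z\chi-\kappa+\xi)$. By (1), $e'=(1-s)(e+\sigma\tilde wZ/n)$, where
$$\tilde w=\frac{ns}{\sigma(1-s)}=\frac n{h-f}\Big(\kappa+\frac{\|e\|^2}\sigma-z\chi-\xi\Big)_+=(\kappa-z\chi-\xi)_++o(1)(1+|\xi|).$$
With $Q=\|x+\tilde w\tilde Z/n\|^2/q$, it follows that
$$\sigma'=(1-s)\sigma\sqrt Q,\qquad x'=\frac{x+\tilde w\tilde Z/n}{\sqrt Q},\qquad z'=\frac1{\sqrt Q}\Big(z+\frac{\tilde w}n\cdot\frac{q\chi-1}{q-1}\Big).\tag{4}$$
Since $h-1\le\|\tilde Z\|^2\le h$, we have $nq(Q-1)=2\tilde w\xi+(1+o(1))\tilde w^2$. On a tame step, $s$, $\tilde w/n$ and $Q-1$ are all $o(1)$. This gives the last sentence of the lemma.

Put $w=(\kappa-\xi)_+$ and $R=w^2/2-\kappa w$. If $\chi=0$, then $\tilde Z(b)=Z(b)+O(q^{-2})$ for $b\ne o$, and
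$$nq(Q-1)=-2R+o(1)(1+\xi^2),\tag{5}$$
$$n\Delta x_b=\mathbf 1\{b\in X\}\big[w+o(1)(1+|\xi|)\big]+q^{-1}\big[x_bR-w+o(1)(1+\xi^2)\big].\tag{6}$$
If $\chi=1$, then (6) holds with the brackets replaced by $O(1+|\xi|)$ and $O(1+\xi^2)$.

*Expansion.* By uniform continuity, $\Delta U(x_b)=(\lambda_b+o(1))\Delta x_b$. Write the exponent in (a) as $A_1+A_2$, corresponding to the two terms in (6). Then
$$\big|\mathrm e^{A_1+A_2}-\mathrm e^{A_1}-A_2\big|\le\big(q^{-1}\mathbf 1\{S\cap X\ne\emptyset\}+q^{-2}\big)\Gamma,$$
where $\Gamma=\exp\big(C_J(1+|\xi|+\xi^2/q)\big)$ and $C_J$ may depend on $J$. By Lemma 4.1, $\mathbb E\Gamma$ is bounded as $n\to\infty$. This remains true after conditioning on two columns, since changing them moves $\xi$ by at most $4M$. Two given positions both lie in $X$ with probability at most $q^{-2}$. Hence the left side of (a) equals
$$\sum_{b\in S}\Big(\mathbb E[\mathrm e^{\lambda_bw}-1\mid b\in X]+\lambda_b(x_b\mathbb ER-\mathbb Ew)\Big)+o(1).\tag{7}$$

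*Gaussian comparison.* Write $\xi=\xi^\circ+\zeta$, where $\zeta$ is the contribution of the column of $b$. Flatness gives $\mathbb E\zeta^2\le2\delta^2$ and $q^{-1}\sum_b|x_b|^3\le2\delta$. By the Berry–Esseen theorem, the distribution functions of $\xi$ and $\xi^\circ$ are within $O(\delta)$ of $\Phi$. By Lemma 4.1, these differences at a point $u$ are also $O(\mathrm e^{-C|u|})$ for each fixed $C$. Taking the geometric mean of the two bounds and integrating by parts, we get
$$\mathbb E\psi(\xi),\ \mathbb E\psi(\xi^\circ)=\mathbb E\psi(g)+O(\sqrt\delta)\quad\text{whenever }|\psi'(u)|\le C\mathrm e^{C|u|}.\tag{8}$$
In particular, $\mathbb ER=\beta(\kappa)+O(\sqrt\delta)$. Also, $\mathbb E[\mathrm e^{\lambda_bw}-1-\lambda_bw\mid b\in X]$ is within $O(\sqrt\delta\lambda_b^2)$ of its Gaussian value.

The term linear in $\lambda_b$ needs a finer estimate. The function $\psi(u)=\mathbb E(\kappa-u-\xi^\circ)_+$ has derivative $-\Phi(\kappa-u)+O(\delta)$. Since $\zeta$ is centered, $\mathbb E\psi(\zeta)-\psi(0)=O(\mathbb E\zeta^2+\delta\mathbb E|\zeta|)=O(\delta^2)$. Therefore
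$$\mathbb E[w\mid b\in X]-\mathbb Ew=\psi(x_b)-\mathbb E\psi(\zeta)=m(\kappa-x_b)-m(\kappa)+O(\delta|x_b|+\delta^2).$$
Insert these estimates in (7), and use $\delta^2|\lambda_b|\le\sqrt\delta\lambda_b^2+\delta^{7/2}$ and $J\delta^{7/2}=O(\sqrt\delta)$. This proves (a).

For (b), equations (4) and (5) give
$$n\Delta\log z=\begin{cases}(\kappa-z-\xi)_+/z+o(1)(1+|\xi|)+O(1+\xi^2)/q,&\chi=1,\\ q^{-1}\big[R-w/z+o(1)(1+\xi^2)\big],&\chi=0.\end{cases}$$
The same expansion and (8) give the claim.

For (c), note that $s\le\sigma\tilde w/n$. In the plain frame $\sigma=r/q=o(1/q)$, so $nq\,\Delta\log\|e\|=-R+o(1)(1+\xi^2)$, and (8) applies. In frame $o$,
$$\frac{a'}a=(1-s)\Big(1+\frac{\tilde w}{nz}\cdot\frac{q\chi-1}{q-1}\Big).$$
Here $z$ is of order $q$, so $\mathbb E[\tilde w\mid\chi=1]=o(1)$. Flatness gives $\sigma z^2=o(1)$, so $\mathbb Es=o(1/(nq^2))$. Thus $\mathbb E\Delta\log a=-(\mathbb Ew+o(1))/(nzq)$, and (8) applies again. ∎

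The next two lemmas turn part (a) into statements about long time intervals. In both, time is counted from an arbitrary stopping time. Given a function $U$ and a set of *tracked* positions, which excludes $o$ in frame $o$, define the *energy*
$$\mathcal E=\max\Big\{\sum_{b\in S}U(x_b):\ S\text{ a set of tracked positions},\ |S|\le J\Big\}.$$

**Lemma 4.4** *(Confinement).* Let $U\ge0$ be $C^1$, with $U(0)=0$ and $|U'(x)|\le C|x|$ on $[-M,M]$. Suppose that before a stopping time $\rho$ the state is flat, and $H_\kappa(x_b,U'(x_b))\le-cx_b^2$ for every tracked $b$, where $c>0$. Then
$$\mathbb P\Big(\max_{t\le\rho\wedge T}\mathcal E_t\ge L\Big)\le\big(\mathrm e^{n\mathcal E_0}+T\big)\,\mathrm e^{-n(L-O(\sqrt\delta))}.$$

*Proof.* Fix $S$, and let $\mathcal G=\exp(n\sum_{b\in S}U(x_b))$. By Lemma 4.3(a), $\mathbb E\mathcal G'\le\mathcal G$ unless $\sum_Sx_b^2=O(\sqrt\delta)$. In that case $\mathbb E\mathcal G'\le2\mathcal G\le \mathrm e^{O(\sqrt\delta)n}$. Apply optional stopping and Markov's inequality. Then take a union bound over the at most $(nq+1)^J=\mathrm e^{o(n)}$ sets $S$. ∎

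An energy bound in turn preserves flatness. Indeed, suppose that $U(x)\ge cx^2$ on $[-M,M]$. Then $J$ coordinates of modulus above $\delta$ would have energy at least $c/\delta$. So if $\mathcal E\le L$ and $\delta<c/L$, fewer than $J$ tracked coordinates exceed $\delta$ in modulus. We use this observation whenever we apply Lemma 4.4. At most one position will be untracked.

**Lemma 4.5** *(Exit).* In the plain frame, fix a position $b$ and a compact interval $I$. Let $U$ be the maximum of one or two $C^1$ functions $U_i$. Suppose that at each $x\in I$, some $U_i$ attaining the maximum satisfies $H_0(x,U_i'(x))\ge c>0$. Let $\Omega=\max_IU-\min_IU$. If the state is flat and $x_b\in I$ before a stopping time $\rho$, then
$$\mathbb E\rho\le \mathrm e^{n(\Omega+o(1))},\qquad\mathbb P(\rho\le n^3)\ge \mathrm e^{-n(\Omega+o(1))}.$$

*Proof.* Let $\mathcal G=\exp(n(U(x_b)-\min_IU))$. Before $\rho$, we have $\mathcal G\ge1$, and Lemma 4.3(a) gives $\mathbb E\mathcal G'\ge(1+c/(2q))\mathcal G$. Up to and including time $\rho$, we have $\mathcal G\le \mathrm e^{n(\Omega+o(1))}$. Summing the drift proves the first claim. The stopped process $(1+c/(2q))^{-t}\mathcal G_t$ is a submartingale, so
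$$1\le \mathrm e^{n(\Omega+o(1))}\big[\mathbb P(\rho\le n^3)+(1+c/(2q))^{-n^3}\big].$$
Since $q\le n$, the second claim follows. ∎

## 5 On the Transition between the Two Rates

### 5.1 Appearance of a Dominant Entry

We work in the plain frame. Let $\tau$ be the first time after $t_0$ at which some coordinate $x_o$ reaches $x_*+1$. Fix an absolute constant $M=M_0\ge x_*+2$ with $W(-M_0)>2(\alpha_*+1)$.

For $\varepsilon>0$, call the run *clean* if the state is flat on $[t_0,\tau]$, and at time $\tau$
$$\|e\|\le n^{-2},\qquad\sum_{b\in S}x_b^2\le C_0\varepsilon\quad\text{whenever }o\notin S,\ |S|\le J.\tag{9}$$
Here $C_0$ is a sufficiently large absolute constant. We also require that (3) holds in a clean run.

**Lemma 5.1** *(Lifetime of the fast phase).* Let $\varepsilon$, and then $\delta$, be small enough.

(a) W.h.p. the run is clean and $\mathrm e^{(\alpha_*-3\varepsilon)n}\le\tau\le \mathrm e^{(\alpha_*+2\varepsilon)n}$.

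(b) With probability at least $\mathrm e^{-(\alpha_*+2\varepsilon)n}$, the run is clean and $\tau\le2n^3$.

*Proof.* Choose $\varepsilon'\in(0,\frac12)$ and $\bar x\in(0,x_*)$ so that
$$U(x)=(1-\varepsilon')\,W(\min(x,x_*))$$
satisfies $U(\bar x)>\alpha_*-\varepsilon$. On $[-M_0,M_0]$, we have $U(x)\ge c_0x^2$ with $c_0>0$ absolute. On $[-M_0,\bar x]$, since $\partial_\lambda K>0$,
$$H_0(x,U'(x))=(1-\varepsilon')\Lambda(x)\,K\big(x,(1-\varepsilon')\Lambda(x)\big)\le-c\Lambda(x)^2\le-c'x^2 .$$
So Lemma 4.4 applies while the energy is below $\alpha_*+1$, the tracked coordinates are below $\bar x$, and any untracked coordinate lies in $[-M_0,M_0]$. Take $\delta$ so small that its term $O(\sqrt\delta)$ is at most $\varepsilon$.

Write $\mathcal E$ for the energy of all positions, and $\mathcal E^o$ for the energy with $o$ untracked. Put $T=\mathrm e^{(\alpha_*+\varepsilon)n}$ and $T_-=\mathrm e^{(\alpha_*-3\varepsilon)n}$. We divide the time after $t_0$ into alternating rests and attempts, and stop at the first failure as defined next.

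*Rests.* A rest begins with $\mathcal E\le\alpha_*/2$. By (3), this holds w.h.p. at $t_0$. The rest ends when some coordinate $x_o$ reaches $\bar x$. It *fails* if $\mathcal E$ reaches $\alpha_*+12\varepsilon$ by then. Conditionally on the past, Lemma 4.4 gives
$$\mathbb P(\text{fails within }T\text{ steps})\le2\mathrm e^{-10\varepsilon n},\qquad\mathbb P(\text{ends or fails within }T_-\text{ steps})\le2\mathrm e^{-\varepsilon n}.\tag{10}$$
If the rest ends without failure, the $J-1$ largest terms $U(x_b)$ with $b\ne o$ sum to at most $13\varepsilon$. Hence $\mathcal E^o\le14\varepsilon$.

*Attempts.* An attempt then begins. It ends when $x_o\le0$ or $x_o\ge x_*+1$. It *fails* if $\mathcal E^o$ reaches $25\varepsilon$ by then, or if it lasts $\mathrm e^{11\varepsilon n}$ steps. By Lemma 4.4, the first kind of failure has probability at most $2\mathrm e^{-10\varepsilon n}$.

For the second kind, note that $H_0(x,-\varepsilon/2)>0$ on $[0,x_*]$, and $H_0(x,\varepsilon/2)>0$ on $[x_*,x_*+1]$. Apply Lemma 4.5 to $\frac\varepsilon2|x-x_*|$. As $x_*<4m(0)<2$, the expected duration is at most $\mathrm e^{\varepsilon n}$. By Markov's inequality, an attempt therefore fails with total probability at most $3\mathrm e^{-10\varepsilon n}$.

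If the attempt ends without failure at $x_o\le0$, then $\mathcal E\le25\varepsilon+o(1)$, and a new rest begins. If it ends without failure at $x_o\ge x_*+1$, the time is $\tau$, and the second part of (9) holds with $C_0=25/c_0$. In the absence of failure the state is flat throughout.

*No failure occurs.* At most $T/T_-+1$ rests begun before $t_0+T$ can last $T_-$ steps. By (10), the expected number of all rests begun by then is thus $O(\mathrm e^{4\varepsilon n})$. Hence a failure occurs by time $t_0+T$ with probability $O(\mathrm e^{-6\varepsilon n})$.

*The time $\tau$ is reached.* Let $\rho$ be the earlier of $\tau$ and the first failure. Apply Lemma 4.5 to any fixed position, on $I=[-M_0,x_*+1]$, with a function whose derivative is
$$\Lambda\mathbf 1_{[0,x_*]}+\varepsilon''.$$
For $\varepsilon''>0$, the hypothesis holds because $\partial_\lambda K>0$, and $K(x,0)\ge0$ outside $(0,x_*)$. For small $\varepsilon''$, we have $\Omega\le\alpha_*+\varepsilon/2$. Hence w.h.p. $\rho\le t_0+T$ and no failure occurs, so $\rho=\tau$. The lower bound on $\tau$ follows from (10) for the first rest.

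Let $t_1=\lceil nq\log^2n\rceil$. By Lemma 4.3(c) and Chebyshev's inequality, w.h.p. $\|e_{t_1}\|\le n^{-2}$. Since the error never increases, this completes (a).

For (b), note that w.h.p. the first rest is still running at time $t_1$, with $\|e\|\le n^{-2}$ and, by Lemma 4.4, $\mathcal E\le2\varepsilon$. Condition on such a state. Lemma 4.5 gives
$$\mathbb P(\rho\le t_1+n^3)\ge \mathrm e^{-(\alpha_*+\varepsilon)n}.$$
By Lemma 4.4, within these $n^3$ steps the current rest fails with probability at most $2\mathrm e^{-(\alpha_*+9\varepsilon)n}$. It ends with probability at most $2\mathrm e^{-(\alpha_*-4\varepsilon)n}$. Given that it ends, a later failure within these steps has probability $O(n^3\mathrm e^{-10\varepsilon n})$. The total probability of failure is therefore $O(n^3\mathrm e^{-(\alpha_*+6\varepsilon)n})$. Subtracting it proves (b). ∎

### 5.2 Persistence of the Dominant Entry

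**Lemma 5.2** *(The slow phase).* Let $\varepsilon$ be below a suitable absolute constant. Fix $\alpha,\varepsilon_1>0$, and let $\delta$ be small enough. Condition on a clean run up to $\tau$, and let $n^7/2\le t-\tau\le \mathrm e^{\alpha n}$. Then, with probability $1-o(1)$ uniformly,
$$\Big|\frac{nq^2}{t-\tau}\log\frac{\|e_t\|}{\|e_\tau\|}+c_*\Big|\le\varepsilon_1,\qquad\frac{e_t(o)}{\|e_t\|}=1-O(1/q).$$

*Proof.* At time $\tau$, change to frame $o$. This changes each $x_b$ with $b\ne o$ by $O(1/q)$, and gives $z=x_*+1+o(1)$. While $0\le\kappa\le1$, we have $\|e\|^2/\sigma\le2q\|e\|\le\varepsilon_n$. We track every position except $o$.

*A potential for the other coordinates.* The function $v_\kappa$ is convex and vanishes at $0$, and $v_\kappa(1)$ decreases in $\kappa\ge0$. So for $0<|x|\le1$ and $0\le\kappa\le1$,
$$v_\kappa(x)/x\le v_0(1)=\varphi(1)-\Phi(-1)-\varphi(0)+\tfrac14<-\tfrac1{20}.$$
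If also $|\lambda|\le1$ and $\lambda x\ge0$, it follows that
$$H_\kappa(x,\lambda)\le-|\lambda x|/20+C\lambda^2,\tag{11}$$
with $C$ absolute. Let $V(x)=c_1(\sqrt{1+x^2}-1)$, where $c_1>0$ is a small absolute constant. By (11),
$$H_\kappa(x,V'(x))\le-cx^2\tag{12}$$
for $|x|\le1$ and $0\le\kappa\le1$.

For $|x|\ge1$ we use $\beta(\kappa_*)=0$. Monotonicity of $(\kappa_*-x-g)_+$ in $x$, together with (11), gives
$$H_{\kappa_*}(x,V'(x))\le H_{\kappa_*}(\operatorname{sign}x,V'(x))<0 .$$
Choose $M$ with $V(M)>\alpha+V(1)+1$. By continuity, for all small $\omega>0$, inequality (12) also holds, with a smaller $c$, for $|x|\le M$ and $|\kappa-\kappa_*|\le2\omega$. We fix $\omega$ small compared with $\varepsilon_1$, $\kappa_*$ and $1-\kappa_*$, and choose $\delta$ afterwards.

*Growth.* Run the process until $z$ leaves the interval $(x_*+\frac12,(\kappa_*-\omega)q)$. Here $z>1$, because $v_0(1)<0$ gives $x_*>1$. By (9), the $V$-energy starts below $V(1)/2$ if $\varepsilon$ is small. By Lemma 4.4, w.h.p. it stays below $V(1)$ during the first $n^3$ steps of this stage. While it does, the state is flat.

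On this interval, $v_\kappa(z)/z$ is bounded below by a positive constant. For $z\le\sqrt q$, it equals $v_0(z)/z+o(1)$, and $v_0(z)/z$ is increasing and vanishes at $x_*$. For $z\ge\sqrt q$, it equals $\beta(\kappa)+o(1)$.

Lemma 4.3(b), with a small fixed $k>0$, now gives $\mathbb E(z'/z)^{-kn}\le1-c/q$. Stop the process if its energy reaches $V(1)$. The probability of exiting at the lower end is then exponentially small. The probability of running for $n^3$ steps is at most $q^{kn}(1-c/q)^{n^3}=o(1)$. So w.h.p. $\kappa$ reaches $\kappa_*-\omega$ within $n^3$ steps, with energy below $V(1)$.

*Persistence.* Continue until $|\kappa-\kappa_*|\ge2\omega$ or the energy reaches $V(M)$. The state is flat until then. By Lemma 4.4, w.h.p. the energy does not cause a stop within $\mathrm e^{\alpha n}$ steps.

For every fixed $k>0$, Lemma 4.3(b) shows that $z^{-kn}$ is a supermartingale while $\kappa\in[\kappa_*-2\omega,\kappa_*-\omega]$. Likewise, $z^{kn}$ is a supermartingale while $\kappa\in[\kappa_*+\omega,\kappa_*+2\omega]$. Since $\Delta\log z=o(1)$, each entry into one of these bands crosses it with probability at most $\mathrm e^{-kn\omega/2}$. Take $k>2\alpha/\omega$. A union bound shows that w.h.p. no stop occurs within $\mathrm e^{\alpha n}$ steps.

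*The rate.* In this last stage,
$$\|e\|^2=a^2\Big(1-\frac1q+\frac1{q\kappa^2}\Big),\qquad e(o)=a\Big(1-\frac1q\Big),$$
which gives the second claim. By Lemma 4.3(c), $\log a$ has drift $-(c_*+O(\omega+\sqrt\delta))/(nq^2)$. Its increments are bounded, so its martingale part is of order $\sqrt{t-\tau}$ in probability. The growth stage changes $\log\|e\|$ by $O(n^3)$. Both errors are $o((t-\tau)/(nq^2))$, because $t-\tau\ge n^7/2$ and $q\le n$. ∎

### 5.3 Proofs of the Main Results

*Proof of Theorem 3.1.* Part (i) follows from Lemma 4.2.

For (ii), choose $\theta_n=o(t/(nq))$ in (3), and choose $\varepsilon$ with $\alpha<\alpha_*-3\varepsilon$. By Lemma 5.1(a), w.h.p. the state is flat on $[t_0,t]$. In particular, $\|e_t\|_\infty/\|e_t\|\le M_0/\sqrt q$. Apply Lemma 4.3(c) and Chebyshev's inequality to the process stopped when flatness fails. W.h.p.,
$$\log r_t=O(\theta_n)-\big(\tfrac14+O(\sqrt\delta)\big)\frac{t-t_0}{nq}.$$
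Since $\delta$ is arbitrarily small, (ii) follows.

For (iii), choose $\varepsilon$ with $\alpha_*+2\varepsilon<\alpha$. By Lemma 5.1(a), w.h.p. the run is clean and $\tau=o(t/(nq^2))$. On a clean run,
$$\big|\log\|e_\tau\|\big|\le\tau+O(\log n),\tag{13}$$
because each step after $t_0$ changes $\log\|e\|$ by $o(1)$. Lemma 5.2 now gives both limits. ∎

*Proof of Theorem 3.2.* The lower bound is Lemma 3.1, with $a_{\min}=1/q$, $\gamma_j=1$ and $\|e_1\|^2\le n$.

For the upper bound, combine Lemma 5.1(b), Lemma 5.2 and (13). With probability at least $\frac12\mathrm e^{-(\alpha_*+2\varepsilon)n}$,
$$\log\|e_t\|\ge-O(n^3)-(c_*+\varepsilon_1)\frac t{nq^2}.$$
The probability of a wild step by time $t$ is negligible compared with this, so the original process satisfies
$$\log\mathbb E\|e_t\|^2\ge-O(n^3)-2(c_*+\varepsilon_1)\frac t{nq^2}.$$
Finally, $t/(nq^2)\ge n^4$, and $\varepsilon_1$ is arbitrary. ∎

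## 6 Conclusion

Streaming least squares averaging of column samples converges geometrically in mean square for every system matrix. On signed regular networks of growing degree $q$, its typical rate is $1/(4nq)$ until the sample size reaches $\mathrm e^{(\alpha_*+o(1))n}$, and $c_*/(nq^2)$ at later exponential times. Rare early transitions force the mean-square rate to the slower order after polynomially many samples. The same rates govern the root-mean-square terminal miss of the averaged one-step control. Exact rates for bounded degree, for entries of unequal modulus, and for $t\to\infty$ at fixed $n$ remain open.
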